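# Expert-Regularized Equilibria of Zero-Sum Perfect-Recall Games with Logarithmically Many Updates per Information Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play with a KL penalty toward reference policies is a standard way to train agents for games of hidden information. Known convergence rates for self-play on this objective deteriorate with the smallest probability of reaching a decision, which can be exponentially small in the depth of the game. We remove this dependence. Consider a two-player zero-sum game of perfect recall, given as an explicit tree with $N$ nodes, payoffs in $[0,1]$, and at most $D$ moves per player on any path. Let $\tau$ be the KL weight, let $B$ be the sum of the two references' worst-case log-losses on a play, and let $\kappa=\Theta(1/\tau+B)$. We show that a lazy form of fictitious play reaches regularized duality gap $\epsilon$ in
$$O\big(N\log N\cdot D^2\kappa^2\,(B+\log(1/\epsilon))\big)$$
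real operations, without forced exploration, constrained logits or timescale separation. The cost is nearly linear in $N$ when $D$ and $\kappa$ are polylogarithmic. The proof shows that the *opponent's* KL penalty pays for everything a player loses by using outdated best responses. Because the dependence on $\epsilon$ is logarithmic, we also recover the equilibrium to small relative error at every information set, and obtain approximate sequential equilibria of the unregularized game. For these two results the cost per node is polynomial in the parameters and logarithmic in $N$ and in the inverse of the smallest chance probability.

## 1 Introduction

Several strong game-playing agents are trained by self-play while a KL penalty holds them near a reference policy. In Diplomacy and Hanabi the reference imitates people (Jacob et al., 2022; Bakhtin et al., 2022). In Stratego it stabilizes learning (Perolat et al., 2022). In the zero-sum version of this recipe, each player pays the opponent for its own divergence along the path of play. The resulting game has a unique equilibrium (Perolat et al., 2021), which also supports sound decision-time planning (Sokota et al., 2023b).

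Anonymous (2027) study this objective in convex Markov games. They observe that the opponent's KL term is linear in a player's own occupancy measure, and deduce a two-sided Polyak–Łojasiewicz inequality. This gives convergence of alternating softmax policy gradient in $\widetilde O(\tau^{-3}\epsilon^{-6})$ iterations. Their analysis needs observed states, bounded logits, and an initial distribution that covers every state. They point out that the same regularizer appears in imperfect-information games, which their theorem does not cover.

In a game tree there is no coverage assumption to fall back on. An information set that follows $D$ mistakes may be reached with probability $e^{-\Omega(D/\tau)}$ at equilibrium, and the curvature of the objective there is equally small. Such information sets also cannot be solved separately by backward induction, since their beliefs depend on ratios of these small probabilities. We therefore ask: *can anchored self-play converge at a rate that ignores reach probabilities, and how much work does each decision need?*

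**Scope of the guarantees.** Our results concern finite two-player zero-sum games of perfect recall with expected-payoff utilities and full-support references. The algorithm is tabular, reads the explicit game tree, and returns an average of the policies played. We make no claim about sampled trajectories, function approximation, nonlinear occupancy utilities or compactly represented Markov games.

### 1.1 Contributions

- *Lazy best responses lose nothing.* A player re-solves the subtree of an information set only when its accumulated counterfactual reach has grown by a fixed factor. Against any opponent, its total regularized payoff is at least that of the best response to the opponent's average, up to an initial term (Theorem 5).
- *A linear rate with little work per node.* When both players follow this rule, the gap after $T$ rounds decays as $1/T$, and the rounds can be simulated in time logarithmic in $T$. Each information set changes its policy $O(D^2\kappa^2(B+\log(1/\epsilon)))$ times (Theorem 6). The bit complexity has the same dependence on $N$, up to logarithms (Proposition 8).
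- *Accuracy off the path of play.* We compute every equilibrium probability to small relative error (Corollary 7). This yields an $\epsilon$-sequential equilibrium of the unregularized game in $\widetilde O(N(D^3\epsilon^{-3}+D^2\epsilon^{-2}\log(1/c_{\min})))$ operations, where $c_{\min}$ is the smallest chance probability of a leaf (Corollary 9).

**New technical ingredients.** Averaging the opponent's policies lowers its KL penalty. The decrease is a sum of nonnegative terms, one per leaf. By the linearity used by Anonymous (2027), each term is weighted by the learner's own reach probability. The loss from an outdated decision carries the same weight. We bound that loss by a $1/D$ fraction of the decrease accumulated on the leaves below the decision. Reach probabilities cancel, and summing over information sets leaves no error term.

| Reference | Setting | Algorithm | Role of reach probabilities | Convergence |
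|---|---|---|---|---|
| Anonymous (2027) | Convex Markov game | Alternating policy gradient | Full-support start, bounded logits | $\widetilde O(\tau^{-3}\epsilon^{-6})$ iterations |
| Perolat et al. (2021) | Game tree | Regularized-leader flow | Rate scales with minimum reach | Continuous time |
| Liu et al. (2025) | Game tree | Optimistic mirror descent | Forced exploration | Best iterate |
| Kalogiannis & Farina (2025) | Game tree | Alternating policy gradient | Policies kept off the boundary | Last iterate |
| **Theorem 6** | **Game tree** | **Lazy fictitious play** | **None** | **Linear rate, $O(N\log N\cdot D^2\kappa^2)$ amortized operations per bit** |

Table 1: Guarantees for objectives that regularize both players along the path of play. Several earlier methods work from samples, whereas ours reads the tree.

### 1.2 Related Work

Our objective is the MiniMaxKL objective of Perolat et al. (2021) and Sokota et al. (2023b). It is also the KL case of the bidilated regularizer of Liu et al. (2025), who use its linearity in the other player's strategy. General convex programming applies to it, at a cost superlinear in $N$. Linear rates with game-dependent constants are known for *dilated* regularizers (Sokota et al., 2023a; Liu et al., 2023). These omit the opponent's reach and define a different equilibrium.

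The algorithm combines known ideas. Fictitious play (Brown, 1951) was carried to realization plans by Heinrich et al. (2015). Hofbauer & Sorin (2006) showed that exact continuous-time best responses contract the duality gap of a convex–concave game. Zhao & Zhu (2023) proved a linear rate for logistic fictitious play in matrix games. Lazy-CFR (Zhou et al., 2020) postpones updates until enough reach has accumulated, with an error that decays polynomially. Counting updates by multiplicative growth is familiar from Garg & Könemann (2007) and Jaksch et al. (2010). Our contribution is the proof that, under two-sided anchoring, a *fixed* amount of laziness causes no error at any scale.

Sequential equilibria (Kreps & Wilson, 1982) arise as limits of logit equilibria (McKelvey & Palfrey, 1998), and Corollary 9 uses the same mechanism. In zero-sum games, exact refinements can be found by linear programming (Miltersen & Sørensen, 2010; Farina & Gatti, 2017). Most iterative methods solve perturbed games, in which reach probabilities can be exponentially small in the depth (Farina et al., 2017; Bernasconi et al., 2024; Ren et al., 2025). Konicki et al. (2026) instead adapt CFR to the beliefs of successive iterates.

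## 2 Preliminaries

**Notation.** Logarithms are natural, and $h_2$ is the binary entropy. For $p\ge0$ and $q>0$ we write $d(p,q)=p\log(p/q)-p+q\ge0$. An *operation* is an arithmetic operation, comparison, rounding, exponential or logarithm on real numbers.

### 2.1 Extensive-Form Games

The game is a tree with $N$ nodes. At a leaf $z$, player 1 pays $u(z)\in[0,1]$ to player 2. The product of the chance probabilities on the path to a node $h$ is $c(h)>0$, and $c_{\min}=\min_z c(z)$. We write $hb$ for the child of $h$ under action $b$. Each player moves at most $D$ times on any path, and some player does so exactly $D\ge1$ times. Every information set has at least two actions, since forced moves can be assigned to chance.

We assume *perfect recall*: all nodes of an information set share the same sequence of earlier information sets and actions of the acting player. Those earlier information sets are its *predecessors*.

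Policies of players 1 and 2 are denoted by $x$ and $y$. We write $x(h)$ for the product of player 1's action probabilities on the path to $h$, and $x(z\mid h)$ for the product from $h$ to $z$. For an information set $J$ of player 2, $y(J)$ is the common value of $y(h)$ on $J$, and $y(J,b)=y(J)\,y(b\mid J)$. These *realization probabilities* form a convex set, and policies are always added and averaged in this form. The law of the leaf is
$$P^{x,y}(z)=c(z)\,x(z)\,y(z).$$

### 2.2 The Regularized Utility

Fix $\tau>0$ and fully mixed references $x^\circ,y^\circ$. Let
$$B_1=\max_z\log\frac1{x^\circ(z)},\qquad B_2=\max_z\log\frac1{y^\circ(z)},\qquad B=B_1+B_2,$$
and fix an integer $\kappa$ with $1/\tau+B+4\le\kappa\le1/\tau+B+6$. A path with $D$ moves of one player gives $D+1$ mutually exclusive action sequences of that player, so $B\ge\log(D+1)$.

The regularized return and value from a node $h$ are
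$$G_h^{x,y}(z)=u(z)+\tau\log\frac{x(z\mid h)}{x^\circ(z\mid h)}-\tau\log\frac{y(z\mid h)}{y^\circ(z\mid h)},\qquad V^{x,y}(h)=\mathbb E^{x,y}\big[G_h^{x,y}\mid h\big].$$
The expectation of each logarithm is a KL divergence, bounded by $B_1$ or $B_2$. Hence all values lie in $[-\tau B_2,\,1+\tau B_1]$, an interval of length at most $\tau\kappa$. The regularized utility $U(x,y)$ is the value at the root.

**Definition 1 (Regularized gap).** Let $\Phi(x)=\max_yU(x,y)$ and $\Psi(y)=\min_xU(x,y)$. The gap of a profile is $\mathrm{Gap}(x,y)=\Phi(x)-\Psi(y)$. A profile with gap zero is a *regularized equilibrium*.

Exchanging the players and replacing $u$ by $1-u$ turns $U$ into $1-U$. We therefore state one-player definitions and results for player 2 only.

### 2.3 Beliefs and Soft Best Responses

The *counterfactual reach* of $J$ is $w^x(J)=\sum_{h\in J}c(h)x(h)$. When it is positive, the belief and action values at $J$ are
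$$\beta^x(h\mid J)=\frac{c(h)x(h)}{w^x(J)},\qquad Q^{x,y}(J,b)=\sum_{h\in J}\beta^x(h\mid J)\,V^{x,y}(hb).$$
Write $z\succ(J,b)$ if $z$ lies at or below $hb$ for some $h\in J$. This $h$ is unique, and we put $y(z\mid J,b)=y(z\mid hb)$. The law of the leaf after playing $b$ at $J$ is
$$R^{x,y}_{J,b}(z)=c(z)\,x(z)\,y(z\mid J,b)\,/\,w^x(J),\qquad z\succ(J,b).$$

**Definition 2 (Soft best response).** For fully mixed $x$, the soft best response $\hat y$ is given by
$$\hat y(b\mid J)\propto y^\circ(b\mid J)\,e^{q^x(J,b)},\qquad q^x(J,b):=Q^{x,\hat y}(J,b)/\tau.$$

This is a backward recursion, because $Q^{x,y}(J,b)$ involves $y$ only at information sets that have $J$ as a predecessor.

**Definition 3 ($\epsilon$-sequential equilibrium).** A fully mixed profile is an $\epsilon$-sequential equilibrium if, at every information set and under the belief $\beta$ that the profile induces, the acting player can gain at most $\epsilon$ in *unregularized* conditional payoff by changing its whole continuation policy.

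## 3 Insights on KL Regularization under Imperfect Information

We begin with the tree version of the standard soft performance-difference identity. Proofs for this section are in Appendix A.

**Lemma 1.** *Let $x$ be fully mixed, with soft best response $\hat y$. For every policy $y$,*
$$U(x,\hat y)-U(x,y)=\tau\sum_J y(J)\,w^x(J)\,\mathrm{KL}\big(y(\cdot\mid J)\,\|\,\hat y(\cdot\mid J)\big)=\tau\,\mathrm{KL}(P^{x,y}\|P^{x,\hat y}).\tag{1}$$
*For all $J$ and $b$, the policy $\hat y$ also maximizes $Q^{x,y}(J,b)$ and $\sum_h\beta^x(h\mid J)V^{x,y}(h)$ over $y$, and $\hat y(b\mid J)\ge e^{-\kappa}y^\circ(b\mid J)$.*

It follows that an exponentially small gap controls every decision. The uniqueness claim below is due to Perolat et al. (2021).

**Proposition 2.** *There is a unique regularized equilibrium $(x^\star,y^\star)$, and each of its policies is the soft best response to the other. Let $p=c_{\min}e^{-B-2D\kappa}$ and $\xi\in(0,1]$. If $\mathrm{Gap}(x,y)\le\tau p\,\xi^2/16$, then every realization probability of $(x,y)$ is within a factor $e^{\pm\xi}$ of its equilibrium value.*

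The next two lemmas describe how action values respond when new play is mixed into the opponent's average. The first shows that only the share of new play *at $J$* matters, even if beliefs further down change completely.

**Lemma 3 (Displacement).** *Let $x=(1-\lambda)x'+\lambda x''$, with $x'$ fully mixed and $\lambda\in[0,1)$. Let $a=\lambda w^{x''}(J)/w^x(J)$. Then, for every $b$,*
$$|q^x(J,b)-q^{x'}(J,b)|\le\kappa a+h_2(a).$$

The second shows that values move slowly when the new play resembles the average.

**Lemma 4 (Velocity).** *Suppose that, on an open interval of times $s>0$, $\bar x_s=X_s/s$ is a fully mixed policy and $\dot X_s=x$ for a fixed policy $x$. Let $\hat y_s$ be the soft best response to $\bar x_s$. Put $W_s=s\,w^{\bar x_s}(J)$ and*
$$K_s=\mathrm{KL}\big(R^{x,\hat y_s}_{J,b}\,\|\,R^{\bar x_s,\hat y_s}_{J,b}\big),$$
*with $K_s=0$ if $w^x(J)=0$. Then*
$$\Big|\frac{d}{ds}\,q^{\bar x_s}(J,b)\Big|\le\frac{\dot W_s}{W_s}\big(\kappa\sqrt{K_s}+2K_s\big),\tag{2}$$
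$$\dot W_sK_s\le\sum_{z\succ(J,b)}c(z)\,\hat y_s(z\mid J,b)\;d\big(x(z),\bar x_s(z)\big).\tag{3}$$

## 4 Lazy Anchored Play against an Arbitrary Opponent

Set
$$\delta=\frac1{32D\kappa^2},\qquad t_0=3^\kappa/\delta.$$
Rounds are numbered $t_0,t_0+1,\dots$, and the players use $x_t,y_t$ in round $t$. Player 2 treats the reference as $t_0$ rounds of prior observations and keeps
$$X_t=t_0x^\circ+\sum_{r=t_0}^{t-1}x_r,\qquad \bar x_t=X_t/t,\qquad W_t(J)=\sum_{h\in J}c(h)X_t(h).$$

**Lazy-piKL.** In round $t_0$, every information set is refreshed. In a round $t>t_0$:

1. $J$ *fires* if $W_t(J)\ge(1+\delta)W_r(J)$, where $r<t$ is the last round in which $J$ was refreshed.
2. $J$ is *refreshed* if it or one of its predecessors fires.

At a refreshed $J$, the player sets $y_t(\cdot\mid J)=\hat y_t(\cdot\mid J)$, where $\hat y_t$ is the soft best response to $\bar x_t$. Elsewhere it keeps its previous distribution.

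To allow for rounding, we say that the rule has *accuracy* $\zeta$ if each refresh installs a distribution within a factor $e^{\pm\zeta}$ of $\hat y_t(\cdot\mid J)$. Unless stated otherwise, $\zeta=0$.

**Theorem 5.** *Let player 2 follow Lazy-piKL with accuracy $\zeta\le1/(16D)$ against any sequence of policies $x_t$. For every integer $T>t_0$,*
$$T\,\Phi(\bar x_T)\le t_0\,\Phi(x^\circ)+\sum_{t=t_0}^{T-1}U(x_t,y_t)+2\tau\zeta^2mT,$$
*where $m$ is the number of pairs $(J,t)$ with $t<T$ such that $J$ is refreshed in round $t$.*

The proof is in Appendix B.

*Remark 1.* The benchmark $T\Phi(\bar x_T)$ credits player 2 with the KL penalty of the opponent's average, rather than the sum of its round-by-round penalties. It is therefore weaker than the benchmark of external regret, and the difference is what pays for laziness. It is also exactly the quantity that enters the duality gap.

## 5 Computing the Regularized Equilibrium

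Now let both players follow Lazy-piKL, with $\bar y_t$ defined like $\bar x_t$. Between refreshes every stored quantity is affine in $t$, so a simulation can jump from one firing to the next. The large value of $t_0$ affects only the length of the numbers involved. Proofs for this section are in Appendix C.

**Theorem 6.** *Consider a two-player zero-sum game of perfect recall with fully mixed references, as in Section 2. If both players follow Lazy-piKL, then*
$$\mathrm{Gap}(\bar x_T,\bar y_T)\le t_0/T\qquad\text{for all }T\ge t_0.$$
*Let $\epsilon\in(0,1)$ and $T=\lceil t_0/\epsilon\rceil$. Up to round $T$, each information set is refreshed $O(D^2\kappa^2(B+\log(1/\epsilon)))$ times. The profile $(\bar x_T,\bar y_T)$, whose gap is at most $\epsilon$, can be computed deterministically with $O(N)$ stored numbers and*
$$O\big(N\log N\cdot D^2\kappa^2\,(B+\log(1/\epsilon))\big)$$
*operations. The implied constants are absolute.*

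**Corollary 7 (Relative accuracy everywhere).** *In the same setting, for $\xi\in(0,1]$, a profile whose realization probabilities are all within a factor $e^{\pm\xi}$ of those of $(x^\star,y^\star)$ can be computed in*
$$O\Big(N\log N\cdot D^2\kappa^2\Big(D\kappa+\log\frac1{c_{\min}\xi}\Big)\Big)$$
*operations.*

These bounds do not depend on unlimited precision.

**Proposition 8 (Bit complexity).** *Suppose that $\tau$, the payoffs and the references' action probabilities are $\ell$-bit rationals, and that the numbers $c(h)$ have a common $\ell$-bit denominator. Then a profile with gap at most $\epsilon$ can be computed in $N\cdot\mathrm{poly}(D,\kappa,\ell,\log N,\log(1/\epsilon))$ bit operations on a random-access machine.*

**From the regularized game to the original one.** Relative accuracy preserves beliefs, so the computed profile is nearly optimal even after mistakes. Part (ii) below is the notion of almost-perfect equilibrium studied by Etessami (2021).

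**Corollary 9.** *Let $\epsilon,\nu\in(0,1)$. In every two-player zero-sum game of perfect recall with payoffs in $[0,1]$, one can compute a fully mixed profile such that*

*(i) it is an $\epsilon$-sequential equilibrium, and*

*(ii) any action whose conditional payoff is more than $\epsilon$ worse than that of another action at the same information set has probability at most $\nu$.*

*The number of operations is $N\big(D^3\epsilon^{-3}+D^2\epsilon^{-2}\log(1/c_{\min})\big)\cdot\mathrm{polylog}(N/\nu)$.*

## 6 Conclusion

In zero-sum games of perfect recall, anchoring both players gives each one a credit whenever the other's play departs from its average. The credit has the same weights as the cost of reacting late. As a result, rarely reached information sets do not slow the decay of the gap, and each decision is revised only logarithmically often in $1/\epsilon$. We have not tested the method empirically. Open questions include whether the factor $D^2\kappa^2$ can be reduced, and whether the argument extends to sampled play or to nonlinear occupancy utilities.

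## A Properties of KL Regularization: Proofs of Section 3

### A.1 Proof of Lemma 1

Write $V=V^{x,\hat y}$, and split the logarithms in the return into one term per move. Draw a play from $P^{x,y}$ and telescope $V$ along it. Then $U(x,y)-U(x,\hat y)$ is the expected sum, over moves, of the logarithmic term of the move plus the increment of $V$. Moves of chance and of player 1 contribute zero in expectation, by the definition of $V$.

The set $J$ is reached with probability $y(J)w^x(J)$. By perfect recall, the node then has law $\beta^x(\cdot\mid J)$, whatever $y$ is. So the conditional contribution of $J$ is $g(y(\cdot\mid J))-g(\hat y(\cdot\mid J))$, where
$$g(\pi)=\sum_b\pi(b)\,Q^{x,\hat y}(J,b)-\tau\,\mathrm{KL}\big(\pi\,\|\,y^\circ(\cdot\mid J)\big).$$
By Definition 2, $g(\pi)$ equals a constant minus $\tau\,\mathrm{KL}(\pi\|\hat y(\cdot\mid J))$. This proves the first equality in (1). The second is the chain rule for KL.

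Now start the play from $\beta^x(\cdot\mid J)$, with or without forcing the action $b$. Every later information set of player 2 lies entirely below $J$, so its belief is still $\beta^x$. The same computation gives both maximality claims. Finally, the numbers $q^x(J,\cdot)$ lie in an interval of length $\kappa$, which gives the lower bound on $\hat y$. ∎

### A.2 Proof of Proposition 2

Consider the profiles in which every action has at least $e^{-\kappa}$ times its reference probability. In terms of action probabilities this set is compact and convex. By Lemma 1, the pair of soft best responses maps it continuously into itself. Brouwer's theorem gives a fixed point $(x^\star,y^\star)$, which has gap zero by (1). Its law $P^\star$ satisfies $P^\star(z)\ge p$ at every leaf.

For any profile, (1) and its counterpart for player 1 give
$$\mathrm{Gap}(x,y)\ge U(x,y^\star)-U(x^\star,y)=\tau\,\mathrm{KL}(P^{x,y^\star}\|P^\star)+\tau\,\mathrm{KL}(P^{x^\star,y}\|P^\star).$$
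For any law $P$ and event $E$,
$$\mathrm{KL}(P\|P^\star)\ge\sum_z\big(\sqrt{P(z)}-\sqrt{P^\star(z)}\big)^2\ge\big(\sqrt{P(E)}-\sqrt{P^\star(E)}\big)^2.$$
Take $P=P^{x^\star,y}$ and $E=\{z\succ(J,b)\}$. Then $P(E)/P^\star(E)=y(J,b)/y^\star(J,b)$, so
$$\Big|\sqrt{y(J,b)/y^\star(J,b)}-1\Big|\le\sqrt{\mathrm{Gap}(x,y)/(\tau p)}.$$
The same holds for player 1, and uniqueness follows. If the right side is at most $\xi/4$, the logarithm of the ratio is at most $2|\log(1-\xi/4)|\le\xi$ in absolute value. ∎

### A.3 Proof of Lemma 3

If $a=0$, then $x$ is proportional to $x'$ at and below $J$, and the two values agree. Otherwise fix $y$, and let $R,R',R''$ be the laws $R^{\cdot,y}_{J,b}$ for $x,x',x''$. They satisfy $R=(1-a)R'+aR''$.

Let $h\in J$ be the node above the leaf $z$. The conditional probability $R(z\mid h)$ is $x(z\mid h)$ times a factor that does not depend on $x$. Hence
$$Q^{x,y}(J,b)=\mathbb E_R[\varphi]-\tau H_R(z\mid h),$$
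where $H_R$ is conditional entropy and the function $\varphi$ does not depend on $x$. The same formula holds for $x'$ and $x''$.

Revealing which component of the mixture was drawn lowers the conditional entropy by an amount in $[0,h_2(a)]$. Therefore
$$\big|Q^{x,y}(J,b)-(1-a)Q^{x',y}(J,b)-aQ^{x'',y}(J,b)\big|\le\tau h_2(a).$$
All values lie in an interval of length $\tau\kappa$, so $|Q^{x,y}(J,b)-Q^{x',y}(J,b)|\le\tau(\kappa a+h_2(a))$. Maximize over $y$ and apply Lemma 1. ∎

### A.4 Proof of Lemma 4

We have $\dot W_s=w^x(J)$. If this is zero, $X_s$ is constant at and below $J$, and both claims are immediate. Otherwise write $R=R^{\bar x_s,\hat y_s}_{J,b}$, $R'=R^{x,\hat y_s}_{J,b}$ and $K=K_s$. Let $G(z)=G^{\bar x_s,\hat y_s}_{hb}(z)$, where $h\in J$ is the node above $z$.

*The derivative.* The policy $\hat y_s$ is smooth in $s$ and maximizes $Q^{\bar x_s,y}(J,b)=\mathbb E_R[G]$ over $y$. We may therefore differentiate with $\hat y_s$ held fixed. This gives $\dot R=(\dot W_s/W_s)(R'-R)$. Also
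$$\mathbb E_R[\dot G]=\tau\,\mathbb E_R\Big[\frac{d}{ds}\log R(z\mid h)\Big]=0,$$
because each conditional law has total mass one. Thus
$$\frac{d}{ds}\,q^{\bar x_s}(J,b)=\frac{\dot W_s}{W_s}\cdot\frac{\mathbb E_{R'}G-\mathbb E_RG}{\tau}.\tag{4}$$

*Change of measure.* Write $G=u+\tau L_1-\tau L_2$, where $L_1,L_2$ are the two log-ratios in the return. Then $L_i\le B_i$. Moreover $\mathbb E_R\,e^{-L_i}=1$, since multiplying by $e^{-L_i}$ replaces one player's continuation by its reference.

Split each $L_i$ into its positive and negative parts $L_i^+$ and $L_i^-$. The function $u+\tau L_1^+-\tau L_2^+$ has range at most $1+\tau B$. By Pinsker's inequality, its expectations under $R$ and $R'$ differ by at most $(1+\tau B)\sqrt K$.

Next let $v=L_i^-\ge0$, so that $\mathbb E_R\,e^v\le2$. For $|\lambda|\le1$, the power series gives $e^{\lambda v}\le1+\lambda v+\lambda^2(e^v-1)$. Hence $\log\mathbb E_R\,e^{\lambda v}\le\lambda\,\mathbb E_Rv+\lambda^2$. The Gibbs variational inequality $\lambda\,\mathbb E_{R'}v\le K+\log\mathbb E_R\,e^{\lambda v}$ yields
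$$\lambda\,(\mathbb E_{R'}v-\mathbb E_Rv)\le K+\lambda^2.$$
Taking $\lambda=\pm\min\{1,\sqrt K\}$ shows that $|\mathbb E_{R'}v-\mathbb E_Rv|\le2\sqrt K+K$. The case $K=0$ is trivial. Adding the three bounds,
$$|\mathbb E_{R'}G-\mathbb E_RG|\le(1+\tau B+4\tau)\sqrt K+2\tau K\le\tau(\kappa\sqrt K+2K).$$
Together with (4), this proves (2).

*The leafwise bound.* Put $w=w^{\bar x_s}(J)$. Since $d$ is homogeneous of degree one, the right side of (3) equals
$$\sum_z d\big(\dot W_sR'(z),\,wR(z)\big)=\dot W_sK+d(\dot W_s,w)\ge\dot W_sK.\qquad∎$$

## B Lazy Anchored Play: Proof of Theorem 5

For the analysis, refresh every information set exactly in round $T$, so that $y_T=\hat y_T$. This changes neither side of the claim.

Extend the process to real times. For $s\in[t,t+1)$, let $x_s=x_t$, $y_s=y_t$ and $X_s=X_t+(s-t)x_t$. Define $\bar x_s$, $W_s(J)$ and $\hat y_s$ from $X_s$ as before. The average $\bar x_s$ is fully mixed because it contains the reference. Put
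$$\alpha=2\delta=\frac1{16D\kappa^2},\qquad \Delta_s(z)=c(z)\,y_s(z)\;d\big(x_s(z),\bar x_s(z)\big)\ge0.$$

A *window* of $J$ is an interval $[r,t)$ between consecutive refreshes of $J$. The windows of each $J$ partition $[t_0,T)$, and there are $m$ windows in all. Whenever a predecessor of $J$ is refreshed, so is $J$. Hence **the realization probabilities $y_s(J)$ and $y_s(J,b)$ are constant on each window of $J$.**

**Step 1: the balance equation.** Let $f(s)=s\,U(\bar x_s,y_s)$, that is,
$$f(s)=\sum_zc(z)\,y_s(z)\,X_s(z)\Big[u(z)+\tau\log\frac{X_s(z)}{s\,x^\circ(z)}-\tau\log\frac{y_s(z)}{y^\circ(z)}\Big].$$
Then $f(t_0)\le t_0\Phi(x^\circ)$ and $f(T)=T\Phi(\bar x_T)$. Both $P^{x_s,y_s}$ and $P^{\bar x_s,y_s}$ have mass one, so between integers
$$f'(s)=U(x_s,y_s)-\tau\,\mathrm{KL}(P^{x_s,y_s}\|P^{\bar x_s,y_s})=U(x_s,y_s)-\tau\sum_z\Delta_s(z).$$

At an integer $t>t_0$, the function $f$ jumps by $t\,[U(\bar x_t,y_t)-U(\bar x_t,y_{t-1})]$. Apply (1) to $y_{t-1}$ and to $y_t$, and subtract. The term of an information set that is not refreshed is the same in both sums. The terms for $y_t$ are nonnegative. So the jump is at most $\tau$ times the sum, over the sets $J$ refreshed in round $t$, of
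$$\Lambda(J,t):=y_{t-1}(J)\,W_t(J)\;\mathrm{KL}\big(y_{t-1}(\cdot\mid J)\,\|\,\hat y_t(\cdot\mid J)\big).$$
Each such pair $(J,t)$ ends exactly one window. Therefore
$$T\Phi(\bar x_T)\le t_0\Phi(x^\circ)+\sum_{t=t_0}^{T-1}U(x_t,y_t)+\tau\Big[\sum_{\text{windows}}\Lambda(J,t)-\int_{t_0}^T\sum_z\Delta_s(z)\,ds\Big].\tag{5}$$
It remains to bound the bracket by $2\zeta^2mT$.

**Step 2: little changes within a window.** Let $[r,t)$ be a window of $J$. Since $J$ does not fire strictly between $r$ and $t$, we have $W_{t-1}(J)\le(1+\delta)W_r(J)$. One round adds at most
$$\sum_{h\in J}c(h)\le e^Bw^{x^\circ}(J)\le\delta\,W_{t_0}(J)\le\delta\,W_r(J).$$
Hence
$$W_t(J)\le(1+\alpha)W_r(J).\tag{6}$$

For $s\in[r,t]$, the average $\bar x_s$ is a mixture of $\bar x_r$ and later play, and the share of later play at $J$ is at most $\alpha$. Using $\log D\le B\le\kappa-4$,
$$h_2(\alpha)\le\alpha\,(1+\log16+\log D+2\log\kappa)\le3\kappa\alpha.$$
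Lemma 3 and $\kappa\ge4$ now give
$$|q^{\bar x_s}(J,b)-q^{\bar x_r}(J,b)|\le4\kappa\alpha\le\frac1{16D}.\tag{7}$$

Consequently, at every time $s<T$, for every information set $J'$ and action $b'$,
$$\hat y_s(b'\mid J')\le e^{2/(16D)+\zeta}\,y_s(b'\mid J')\le e^{3/(16D)}\,y_s(b'\mid J').$$
Multiplying along at most $D$ moves,
$$\hat y_s(z\mid J,b)\le\tfrac32\,y_s(z\mid J,b)\qquad\text{for all }z\succ(J,b).\tag{8}$$

**Step 3: the cost of one window.** Fix a window $[r,t)$ of $J$. Drop the time index from the constants $y(J)$, $y(b\mid J)$ and $y(J,b)$, and write $W_s=W_s(J)$. Let $K_s(b)$ be the divergence from Lemma 4, and put
$$e_b=q^{\bar x_t}(J,b)-q^{\bar x_r}(J,b),\qquad E_b=\int_r^t\frac{\dot W_s}{W_s}\,K_s(b)\,ds.$$
By (6), $\int_r^t(\dot W_s/W_s)\,ds\le\alpha$. Integrating (2) and using Cauchy–Schwarz,
$$|e_b|\le\kappa\sqrt{\alpha E_b}+2E_b.$$
If the first term is the larger, then $e_b^2\le4\kappa^2\alpha E_b$. Otherwise $|e_b|\le4E_b$, and we multiply this by the bound $|e_b|\le1/(16D)$ from (7). In both cases
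$$e_b^2\le\frac{E_b}{4D}.\tag{9}$$

On the window, $W_t/W_s\le1+\alpha\le4/3$ and $y(J,b)\,y_s(z\mid J,b)=y_s(z)$. So (3) and (8) give
$$y(J,b)\,W_t\,E_b\le\frac43\int_r^ty(J,b)\,\dot W_sK_s(b)\,ds\le2\int_r^t\sum_{z\succ(J,b)}\Delta_s(z)\,ds.\tag{10}$$

The distribution $y(\cdot\mid J)$ was installed in round $r$. Hence $\hat y_t(b\mid J)\propto y(b\mid J)\,e^{v_b}$ for numbers $v_b$ with $|v_b-e_b|\le\zeta$, and in particular $|v_b|\le1$. Take expectations over $b\sim y(\cdot\mid J)$ and use $e^v\le1+v+v^2$ for $|v|\le1$:
$$\mathrm{KL}\big(y(\cdot\mid J)\,\|\,\hat y_t(\cdot\mid J)\big)=\log\mathbb E\,e^{v_b}-\mathbb E\,v_b\le\mathbb E\,v_b^2\le2\,\mathbb E\,e_b^2+2\zeta^2.$$
Multiply by $y(J)W_t$, which is $t$ times a probability and so is at most $T$. By (9) and (10),
$$\Lambda(J,t)\le\frac1D\int_r^t\sum_b\sum_{z\succ(J,b)}\Delta_s(z)\,ds+2\zeta^2T.\tag{11}$$

**Step 4: summation.** Sum (11) over all windows of all information sets of player 2. The windows of each set partition $[t_0,T)$, and each leaf follows at most $D$ pairs $(J,b)$. Since $\Delta_s\ge0$,
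$$\sum_{\text{windows}}\Lambda(J,t)\le\int_{t_0}^T\sum_z\Delta_s(z)\,ds+2\zeta^2mT.$$
Substituting this into (5) proves the theorem. ∎

## C Convergence and Running Time: Proofs of Section 5

### C.1 Proof of Theorem 6

*The gap.* Theorem 5 with $\zeta=0$, applied to each player, gives
$$T\Phi(\bar x_T)\le t_0\Phi(x^\circ)+\sum_tU(x_t,y_t),\qquad T\Psi(\bar y_T)\ge t_0\Psi(y^\circ)+\sum_tU(x_t,y_t).$$
A player who follows its reference pays no penalty, so $\Phi(x^\circ)\le1$ and $\Psi(y^\circ)\ge0$. Subtracting gives $T\cdot\mathrm{Gap}(\bar x_T,\bar y_T)\le t_0$.

*The number of updates.* Each time $J$ fires, $W_t(J)$ is at least $1+\delta$ times its value at the previous firing, or at $t_0$ if there was none. Also $W_T(J)/W_{t_0}(J)\le e^BT/t_0\le2e^B/\epsilon$. So each information set fires at most
$$F=\frac{B+\log(2/\epsilon)}{\log(1+\delta)}\le64D\kappa^2\big(B+\log(2/\epsilon)\big)$$
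times. It has at most $D-1$ predecessors, so it is refreshed at most $1+DF$ times.

*The simulation.* For every action at every information set, store its cumulative realization probability as an affine function of $t$. Its slope is the current realization probability. For every information set, store $W_t$ as an affine function, together with the firing threshold. One division and one rounding then give the round in which the set will fire if no slope changes. Keep these rounds in a heap. Each node points to the last action of each player above it, so any cumulative probability can be evaluated in $O(1)$ operations.

Repeatedly advance to the earliest firing round $t<T$ and process the sets that fire in it. Refreshing changes slopes but not the cumulative values at time $t$, so the order of processing does not matter.

Suppose that $J$ fires, and let $N(J)$ be the number of nodes at or below its nodes. By perfect recall, these include all nodes of every information set that has $J$ as a predecessor. We do the following.

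1. Compute the soft best response and its values on these nodes. Visit them in decreasing order of the number of earlier moves of player 2, and visit children first among ties. When a node of an information set $J'$ is first visited, the children of all nodes of $J'$ have been evaluated, so Definition 2 can be applied there.
2. Update the affine functions of player 2's actions at and below $J$, keeping their values at time $t$. Reset the thresholds of the refreshed sets.
3. For each node of player 1 below $J$, correct its contribution to the function $W$ of its information set.
4. Update the heap entries of all information sets touched.

This takes $O(N(J)\log N)$ operations. A firing of player 1 is handled symmetrically.

Each node is counted in $N(\cdot)$ for at most $D$ information sets of each player. The sum of $N(\cdot)$ over all information sets is therefore at most $2DN$, and all firings together cost $O(F\cdot DN\log N)$. Initialization and output cost $O(N\log N)$. ∎

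### C.2 Proof of Corollary 7

Apply Theorem 6 with $\epsilon=\min\{\tau,1\}\,p\,\xi^2/16$, and then Proposition 2. Since $B\le\kappa$ and $\log(1/\tau)\le\kappa$, we have $B+\log(1/\epsilon)=O(D\kappa+\log(1/(c_{\min}\xi)))$. ∎

### C.3 Proof of Proposition 8

Run the simulation with target $\epsilon/2$ and accuracy $\zeta$. The firing bound $F$ does not depend on $\zeta$, and the two players together make at most $N(1+DF)$ refreshes. By Theorem 5, the gap is at most $\epsilon/2+2\tau\zeta^2N(1+DF)$. Choose $\zeta\le1/(16D)$ so that the second term is at most $\epsilon/2$. This is possible with $\log(1/\zeta)=O(\ell+\log(N\kappa/\epsilon))$.

Every soft best-response probability is at least $e^{-B-\kappa}$. So a distribution of accuracy $\zeta$, summing exactly to one, can be stored with a fixed number $k=O(\kappa+\log(N/\zeta))$ of binary digits per action. Realization probabilities then have at most $Dk$ digits. Rounds are integers, and $1/\delta$ is an integer. All slopes, intercepts and thresholds can therefore be stored *exactly*, with $O(\ell+Dk+\log(NT))$ bits each. Here $\log T=O(\kappa+\log(1/\epsilon))$.

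Only the backward recursion is approximate. Its beliefs and the opponent's action probabilities are exact rationals of the size just given. Measure errors in values in units of $\tau$. A node of chance or of the opponent averages the errors of its children and adds a rounding error. At the player's own information set, an error $\eta\le1$ in the children changes the log-probabilities by at most $2\eta$, and hence the node values by $O(\kappa\eta)$. There are at most $D$ such levels. Rounding errors are thus amplified by at most $\mathrm{poly}(N)\cdot O(\kappa)^D$, and $O(D\log\kappa+\log N)$ further digits suffice.

Exponentials and logarithms can be evaluated in time polynomial in the precision. Multiplying the cost of one operation by the count in Theorem 6 completes the proof. ∎

### C.4 Proof of Corollary 9

*Parameters.* We use balanced references, in the spirit of Bai et al. (2022). For an action sequence $\sigma$ of a player, let $n(\sigma)$ be the number of that player's sequences that extend $\sigma$, including $\sigma$ itself. At each information set, give each action a probability proportional to its count. This probability is at least the ratio of its count to that of the parent sequence. The product along a path telescopes to at least $1/N$, so $B\le2\log N$.

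Set
$$\tau=\frac{\epsilon}{4B+2\log(2/\nu)},\qquad\xi=\frac{\epsilon}{20},$$
and let $(x,y)$ be the profile given by Corollary 7. Then $\kappa=O(\log(N/\nu)/\epsilon)$, which gives the stated cost.

*Transfer to the equilibrium.* Start from an information set $J$ and continue in one of three ways: by a fixed policy, by $y$, or by a fixed action followed by $y$. In each case the probability of a leaf is a fixed number times at most four factors, each within $e^{\pm\xi}$ of its equilibrium value. These are $x(z)$, $1/w^x(J)$, $y(z)$, and either $1/y(J)$ or $1/y(J,b)$. Every such conditional expectation of $u$ is therefore within $e^{4\xi}-1\le\epsilon/4$ of its counterpart at $(x^\star,y^\star)$.

*Part (i).* By Lemma 1, $y^\star$ maximizes the regularized conditional value at $J$. Regularized values differ from unregularized ones by an amount in $[-\tau B_2,\tau B_1]$. So no deviation from $y^\star$ gains more than $\tau B\le\epsilon/4$ in unregularized conditional payoff. At $(x,y)$ the gain is then at most $\epsilon/4+2\cdot\epsilon/4\le\epsilon$.

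*Part (ii).* Suppose that $b$ is more than $\epsilon$ worse than $b'$ at $J$ under $(x,y)$. It is then more than $\epsilon/2$ worse under $(x^\star,y^\star)$, so $q^{x^\star}(J,b)-q^{x^\star}(J,b')\le B-\epsilon/(2\tau)$. By Definition 2,
$$y^\star(b\mid J)\le\frac{y^\star(b\mid J)}{y^\star(b'\mid J)}\le e^{2B-\epsilon/(2\tau)}=\frac\nu2.$$
Hence $y(b\mid J)\le e^{2\xi}\nu/2\le\nu$. The argument for player 1 is symmetric. ∎
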